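# Characterizing Directed Networks with Invisible In-Edges via Round Trips

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walks are used to estimate the frequencies of node labels because following a link is cheaper than jumping to a uniform node. When in-edges are invisible, methods such as Directed Unbiased Frontier Sampling (DUFS) build an undirected graph on the fly, and are known to be unbiased only in a limit in which every node has been visited. In this work we ask how much links can help while the crawl has seen a vanishing fraction of the network. We answer this for every locally convergent sequence of directed networks. With $J$ jumps and a large constant number of queries per jump, the local minimax mean squared error over all adaptive crawlers approaches $\sigma^2/J$. Here $\sigma^2$ is the variance of the label's average over the strong component of the root in the local limit. We propose Round-Trip Sampling, which attains this error and is exactly unbiased on every network at every budget. When short directed cycles are rare, no crawler improves on uniform node sampling, at any fixed cost per jump. Last, we show that DUFS is inconsistent in this regime: on locally tree-like networks of constant out-degree, it estimates a PageRank average.

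## 1. Introduction

Large networks are often characterized by the fraction of nodes that carry a given label, such as an out-degree or a group membership. Uniform node sampling estimates this fraction without bias, but uniform nodes can be expensive to obtain. On undirected networks, random walks turn each uniform node into many useful observations, because their bias is known and can be removed.

Directed networks are harder when a node reveals only its out-edges. The Directed Unbiased Random Walk (DURW) [Ribeiro et al. 2012] and its multi-walker extension DUFS [Murai et al. 2017] let walkers traverse previously seen edges backwards. Their estimators are asymptotically unbiased as the number of steps grows on a fixed network. By that time, however, the walkers have seen every node.

In this work we consider a crawl that is long, but small compared with the network. *Which edges can such a crawl use, and how much can it gain from them?* We show that it can use the edges on short directed cycles, and we compute the gain exactly. Other edges give no further gain, even if the network is strongly connected.

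**Contributions.** We make three contributions.

1. *Round-Trip Sampling (RTS):* we propose a walk that moves to a node only after finding a way back from it. Its estimator is exactly unbiased, and never has larger variance than the average over its starting nodes (Theorem 4.1).

2. *The limit of DUFS:* we identify what DUFS estimates under a sublinear budget (Theorem 5.1). With out-degree 10 and jump weight 1 on a locally tree-like network, it is the PageRank average with damping factor $0.901\ldots$

3. *The smallest achievable error:* we prove a lower bound for all crawlers, adaptive or not and biased or not, and show that RTS attains its constant (Theorem 6.1). This is our main result. It needs no degree bound and no random graph model. To our knowledge, the optimal error was not previously known even for locally tree-like networks.

**Outline.** Section 2 defines the model, and Section 3 reviews DUFS and local limits. Section 4 presents RTS. Sections 5 and 6 contain the results on DUFS and on the smallest achievable error. Section 7 discusses other access models. Related work and conclusions are in Sections 8 and 9, and the longer proofs are in the appendices.

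## 2. Terminology and Setting

A *network* $G$ is a finite directed graph with labels $f(v)\in\{0,1\}$. Opposite edges are allowed, but loops and parallel edges are not. The goal is to estimate the fraction $\theta(G)$ of nodes with label 1.

Unless we say *directed* distance, distances ignore edge directions. The ball $B_r(v)$ is the labeled subgraph induced by the nodes within distance $r$ of $v$. The *$r$-view* of $v$ consists of the nodes at directed distance at most $r$ from $v$, their labels, and the edges leaving nodes at directed distance less than $r$. Balls and views are rooted at $v$ and considered up to isomorphism. We write $\mu_r(G)$ for the law of the $r$-view of a uniform node, and $\|\cdot\|$ for total variation distance.

### Input scenario

Nodes are named by a uniformly random numbering, so names carry no information. A *crawler* is a randomized algorithm with two operations:

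- A *jump* returns the name of an independent uniform node, called a *seed*.
- A *query* takes a name already received, and returns that node's label and the names of its out-neighbors.

A *$(J,b)$-crawler* makes at most $J$ jumps and, on every network, at most $bJ$ queries in expectation. It may know the number of nodes, and may allocate its queries in any adaptive way.

## 3. Background

### 3.1 Directed Unbiased Frontier Sampling

DUFS places $N$ walkers on independent uniform nodes and grows an undirected graph $G_u$. When a node is first occupied, it is joined in $G_u$ to those of its out-neighbors that have not been occupied yet. Its degree in $G_u$, written $\deg$, never changes afterwards.

Fix a jump weight $w>0$. At each step a walker is selected with probability proportional to $w+\deg$ at its location. It jumps with probability $w/(w+\deg)$, and otherwise moves to a uniform neighbor in $G_u$. DURW is the case $N=1$. If $v_1,\ldots,v_t$ are the nodes reached in $t$ steps, the edge-based estimator is

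$$
\hat\theta_{\rm E}=\frac{\sum_{i\le t} f(v_i)/(w+\deg v_i)}{\sum_{i\le t}1/(w+\deg v_i)}.
$$

Suppose that $n_1$ initial locations and $m_1$ of the $v_i$ have label 1. The non-recursive hybrid estimator of Murai et al. can then be written as

$$
\hat\theta_{\rm H}=\frac{n_1+m_1}{N+m_1/\hat\theta_{\rm E}},
$$

with $\hat\theta_{\rm H}=0$ when $m_1=0$.

### 3.2 Local limits and their strong components

Let $G_n$ be a network with $n$ nodes, where $n\to\infty$ along some sequence. We say that $G_n$ *converges locally* to a random rooted, locally finite, labeled digraph $(\mathbf G,o)$ if, for every $r$, the $r$-ball of a uniform node converges in law to $B_r(o)$. Degrees need not be bounded. Every such limit obeys the *mass transport principle* [Benjamini and Schramm 2001; Aldous and Lyons 2007]:

$$
E\sum_v F(\mathbf G,o,v)=E\sum_v F(\mathbf G,v,o)
$$

for each nonnegative measurable, isomorphism-invariant $F$.

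Let $C(o)$ be the strongly connected component of $o$ in $\mathbf G$. Let $\mathcal H$ be the closed subspace of those $g\in L^2$ for which, almost surely, $g(\mathbf G,v)=g(\mathbf G,o)$ for all $v\in C(o)$. Let $\bar f$ be the orthogonal projection of $f(o)$ onto $\mathcal H$, and define

$$
\theta=Ef(o),\qquad \sigma^2=\operatorname{Var}(\bar f).
$$

Thus $\bar f$ is the average label on $C(o)$, and it is the arithmetic mean when $C(o)$ is finite.

The components here are those of the limit. For example, a directed cycle of length $n$ is strongly connected, but its limit is a directed line and $C(o)=\{o\}$.

## 4. Round-Trip Sampling: an unbiased method for invisible in-edges

### 4.1 The algorithm

A *leg* from $u$ is a short forward walk. Before each move it stops with probability $1/2$. Otherwise it moves to a uniform out-neighbor, or stays put if there is none. If $P$ is the transition matrix of one move, the endpoint of a leg has law $Q(u,\cdot)$, where

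$$
Q=\sum_{k\ge0}2^{-k-1}P^k .
$$

> **Algorithm 1: Round-Trip Sampling (RTS)**
>
> **Input:** number of walkers $J$, observations per walker $\tau$.
>
> For each walker, independently:
> 1. Jump to a uniform node $u$ and record $f(u)$.
> 2. Repeat $\tau-1$ times:
>    - Run a leg from $u$, ending at $v$.
>    - Run an independent leg from $v$. If it ends at $u$, set $u\leftarrow v$.
>    - Record $f(u)$.
>
> **Output:** the average $\hat\theta$ of the $J\tau$ recorded labels.

The walker's transition probabilities are

$$
K(u,v)=Q(u,v)\,Q(v,u)\qquad(v\ne u).
$$

The matrix $K$ is symmetric, although the walker never sees an in-edge. For $v\neq u$, the entry $K(u,v)$ is positive exactly when $u$ and $v$ lie in the same strong component. Also $K(u,u)\ge Q(u,u)\ge1/2$.

### 4.2 Estimation

Let $\sigma_\tau^2(G)$ be the variance of the average recorded by one walker.

**Theorem 4.1.** *RTS is a $(J,2\tau)$-crawler. On every network, $E\hat\theta=\theta(G)$ and*

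$$
\operatorname{Var}\hat\theta=\frac{\sigma^2_\tau(G)}{J}\le\frac{\theta(G)(1-\theta(G))}{J}.
$$

*Proof.* A leg makes one move on average, so a walker needs at most $1+2(\tau-1)$ queries in expectation. Since $K$ is symmetric, the walker's positions $X_0,X_1,\ldots$ form a stationary sequence of uniform nodes. This gives unbiasedness. With $\gamma_j=\operatorname{Cov}(f(X_0),f(X_j))$ we have

$$
\sigma_\tau^2(G)=\tau^{-2}\sum_{0\le i,j<\tau}\gamma_{|i-j|}, \tag{1}
$$

and each $\gamma_j$ is at most $\operatorname{Var}f(X_0)$. ∎

**Theorem 4.2.** *If $G_n$ converges locally, then $\sigma_\tau^2(G_n)$ converges to a limit $\sigma_\tau^2$ for each $\tau$, and $\sigma_\tau^2\to\sigma^2$ as $\tau\to\infty$.*

*Proof.* The number of moves in $j$ round trips has a law that does not depend on the network. Hence $K^jf(v)$ is approximated by a function of a finite ball around $v$, uniformly over networks. It follows that $\gamma_j$ converges to $\langle f,K^jf\rangle-\theta^2$, where $K$ acts on $L^2$ of the limit by

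$$
Kg(\mathbf G,o)=\sum_vK(o,v)g(\mathbf G,v).
$$

By symmetry and mass transport, $K$ is a self-adjoint contraction and

$$
\langle g,(I-K)g\rangle=\tfrac12E\sum_vK(o,v)\big(g(\mathbf G,v)-g(\mathbf G,o)\big)^2 .
$$

Its fixed vectors are therefore exactly $\mathcal H$. The kernel $2K-I$ is also symmetric and stochastic, so $0\le K\le I$. The spectral theorem gives $K^jf\to\bar f$ in $L^2$. Thus $\langle f,K^jf\rangle-\theta^2\to\sigma^2$, and (1) completes the proof. ∎

The proof also shows that $0\le\bar f\le1$, and it yields a simple formula for labels that are unrelated to the links.

**Corollary 4.3.** *If the labels of $\mathbf G$ are independent Bernoulli$(\theta)$ variables given its edges, then*

$$
\sigma^2=\theta(1-\theta)\,E\big[1/|C(o)|\big].
$$

*Proof.* Given the edges, $K^jf(o)$ has mean $\theta$ and variance $\theta(1-\theta)K^{2j}(o,o)$. On $C(o)$ the chain is irreducible and aperiodic, and it preserves counting measure. Hence $K^{2j}(o,o)\to1/|C(o)|$, with $1/\infty=0$. ∎

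## 5. Results on the bias of DUFS

An *excursion* is the sequence of nodes that a DUFS walker occupies from a uniform placement until its next jump. An excursion is *solitary* if it is run with nothing else explored, as is the first excursion of DURW. Let $\theta_w(G)$ be the probability that a solitary excursion ends at a node with label 1.

**Theorem 5.1.** *Fix $w>0$, and let the networks $G_n$ have uniformly bounded in- and out-degrees. If $t\to\infty$, $t=o(n)$ and $N=o(t)$, then both $\hat\theta_{\rm E}-\theta_w(G_n)$ and $\hat\theta_{\rm H}-\theta_w(G_n)$ tend to zero in probability.*

The proof is in Appendix A. The theorem is compatible with the guarantee of Murai et al., in which $t\to\infty$ with $n$ fixed.

In general $\theta_w\ne\theta$, even for out-degree labels. Consider a union of disjoint directed edges, and give label 1 to the nodes of out-degree zero, so that $\theta=1/2$. An excursion that starts at a head ends there. One that starts at a tail ends at the head with probability $x=(1-x)/(w+1)$. Hence

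$$
\theta_w=\frac12+\frac1{2(w+2)},
$$

which is $2/3$ for $w=1$.

For $0<\alpha<1$, let $\mathrm{PR}_\alpha=(1-\alpha)\sum_{k\ge0}\alpha^k\mathbf uP^k$ be the PageRank vector, where $\mathbf u$ is the uniform distribution.

**Corollary 5.2.** *In Theorem 5.1, suppose that every out-degree equals $d\ge1$. Suppose also that, for each $r$, the $r$-view of a uniform node is a tree with probability tending to one. Then*

$$
\hat\theta_{\rm E}-\sum_v\mathrm{PR}_\alpha(v)f(v)\to0\quad\text{in probability},
$$

*where $\alpha$ is the root in $(0,1)$ of $\alpha^2-(w+d+1)\alpha+d=0$.*

*Proof.* The length of an excursion has a geometric tail, uniformly in $n$. We may therefore compute on the infinite $d$-ary tree, where the excursion is a random walk from the root $o$, killed with probability $w/(w+\deg)$ at each position.

Let $z$ be the probability that the walk from a non-root node ever reaches its parent. Conditioning on the first step gives $z=(1+dz^2)/(w+d+1)$. Let $\Gamma(x,y)$ be the expected number of visits to $y$ from $x$. By reversibility, the walk ends at a given node $x$ of depth $k$ with probability

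$$
\frac{w\,\Gamma(o,x)}{w+\deg x}=\frac{w\,\Gamma(x,o)}{w+\deg o}=z^k\,\frac{w\,\Gamma(o,o)}{w+\deg o}.
$$

So the final depth is geometric with ratio $\alpha=dz<1$, and the final node is uniform given its depth. This is the endpoint law of the PageRank walk. The equation for $z$ becomes the stated equation for $\alpha$. ∎

For $d=10$ and $w=1$ we get $\alpha=6-\sqrt{26}\approx0.901$. A node without in-edges has PageRank $(1-\alpha)/n$. The frequency of a label carried only by such nodes is therefore underestimated about tenfold.

## 6. Results on the smallest achievable error

A crawler designed for one network could simply output the answer, so a lower bound must allow some uncertainty. Let $\mathcal N_\varepsilon(G_n)$ be the set of networks formed by adding at most $\varepsilon n$ nodes to $G_n$, in separate components. Define the *local minimax error*

$$
R_n(J,b,\varepsilon)=\inf_{(J,b)\text{-crawlers}}\ \sup_{G'\in\mathcal N_\varepsilon(G_n)}E\big(\hat\theta-\theta(G')\big)^2 .
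$$

The crawler may be designed with full knowledge of $G_n$.

**Theorem 6.1.** *Let $G_n$ converge locally, and let $J\to\infty$ with $J=o(n)$. For all fixed $b\ge1$ and $\varepsilon>0$,*

$$
\liminf_n J\,R_n(J,b,\varepsilon)\ \ge\ \sigma^2. \tag{2}
$$

*If $b\ge2\tau$, then RTS gives*

$$
\limsup_n J\,R_n(J,b,\varepsilon)\ \le\ \sigma_\tau^2+\varepsilon. \tag{3}
$$

*In particular, both limits tend to $\sigma^2$ as $b\to\infty$ and $\varepsilon\to0$.*

To prove (3), let $Y$ be the average recorded by one walker on $G'$. A walker that starts in $G_n$ stays there, and it starts elsewhere with probability at most $\varepsilon$. Hence

$$
\operatorname{Var}Y\le E(Y-\theta(G_n))^2\le\sigma_\tau^2(G_n)+\varepsilon,
$$

and Theorems 4.1 and 4.2 apply.

The idea behind (2) is as follows. Suppose $v$ lies on no short cycle, and add a node with the same label and out-neighbors as $v$. A crawler that jumps to the new node sees what it would have seen from $v$. The frequency of such nodes can thus be changed without changing anything downstream, and only jumps can measure it.

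Nodes on cycles must be copied together with their strong components, which may be infinite. The following lemma does this with finite networks.

**Lemma 6.2 (Splitting).** *For every $r\ge1$ and $\eta>0$, there are networks $H_1,\ldots,H_q$ with a common number of nodes, and a positive probability vector $p$, such that*

$$
\Big\|\sum_kp_k\,\mu_r(H_k)-\mu_r(\mathbf G)\Big\|\le\eta
\qquad\text{and}\qquad
\operatorname{Var}_{k\sim p}\theta(H_k)\ge\sigma^2-\eta .
$$

*Here $\mu_r(\mathbf G)$ is the law of the $r$-view of $o$.*

Appendix B proves the lemma and deduces (2). The networks $H_k$ contain only copies of nodes of one member of the sequence, with the same labels and out-degrees. The bound therefore also holds when the label is known to be a function of the out-degree.

### Consequences for choosing a method

We now use the cost model of Murai et al. A jump costs a fixed amount $c\ge1$, including the query of its seed, and any other query costs 1.

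**Corollary 6.3.** *Suppose that $G_n$ converges locally to a limit with no directed cycles. Let the budget satisfy $B\to\infty$ and $B=o(n)$. For every $\varepsilon>0$, every crawler has mean squared error at least*

$$
\big(\theta(1-\theta)-o(1)\big)\,c/B
$$

*on some network in $\mathcal N_\varepsilon(G_n)$. Uniform node sampling has error at most $(\theta(1-\theta)+\varepsilon+o(1))\,c/B$ on all of them.*

*Proof.* Here $\bar f=f(o)$, so $\sigma_\tau^2=\sigma^2=\theta(1-\theta)$ for every $\tau$. A crawler makes at most $J=\lfloor B/c\rfloor$ jumps and $O(J)$ queries, so (2) applies. Uniform node sampling is RTS with $\tau=1$. ∎

The corollary covers, for instance, directed configuration models with locally tree-like limits. On these networks the optimal crawler need not follow any link.

In general, the largest factor that links can save is $\theta(1-\theta)/\sigma^2$. RTS with $\tau=\lceil\sqrt c\rceil$ approaches this factor as $c\to\infty$, since its expected cost per walker is $c+O(\sqrt c)$. For independent labels, Corollary 4.3 shows that the factor is the harmonic mean of $|C(o)|$.

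## 7. Discussion: visible in-edges and unlimited queries

**Visible in-edges.** If in-edges can be retrieved, we may run RTS on the symmetrized network, whose strong components are the connected components. Suppose the limit is ergodic, meaning that every event unaffected by moving the root has probability 0 or 1. The symmetrized limit then has $\sigma^2=0$, so the bound in (3) tends to zero as $\tau\to\infty$ and $\varepsilon\to0$. The added components alone therefore do not explain (2). For ergodic limits, $\sigma^2/J$ is the price of not seeing in-edges.

**Unlimited queries.** If the crawler must work on all networks whose views resemble those of $G_n$, the query budget is irrelevant to the lower bound.

**Proposition 7.1.** *Fix $r\ge1$ and $\delta>0$. In the definition of $R_n$, take the supremum over all networks $G'$ with at most $n$ nodes and $\|\mu_r(G')-\mu_r(G_n)\|\le\delta$. Then (2) holds even with unlimited queries.*

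The proof is at the end of Appendix B.

**Scope.** Our results concern sublinear crawls and labels whose frequency does not vanish. They do not cover extreme tail labels or crawls of a substantial fraction of the network, both of which appear in the experiments of Murai et al. When short cycles are present, we identify the optimal constant as $b\to\infty$, but not for each finite $b$. We have not optimized the speed of RTS.

## 8. Related Work

**Crawling directed networks.** DURW and DUFS combine backward traversals, in the tradition of [Bar-Yossef and Gurevich 2008], with jumps. DUFS also uses the coordinated walkers of [Ribeiro and Towsley 2010]. Antunes et al. [2018] use related walks to estimate in-degree distributions, and analyze them on the fully built undirected graph. Lee et al. [2019] sample from a prescribed distribution using history-dependent walks together with in-degrees or online estimates of them. These analyses concern long runs on a fixed network.

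**Unbiased link tracing.** The closest precursor of RTS is adaptive cluster sampling [Thompson 1990]. One of its estimators replaces each seed's value by the average over a set of mutually reachable units, and its variance is the variance between those sets. RTS performs this kind of averaging without enumerating a component, and Theorem 6.1 shows that no adaptive crawler does asymptotically better. Harms [2013] gives design-unbiased estimators for indirect sampling with unknown inbound links. Accepting a move when an auxiliary simulation reproduces a given outcome is an idea from likelihood-free Markov chain Monte Carlo [Marjoram et al. 2003].

**Lower bounds.** Bender and Ron [2002] showed that hiding in-edges can make property testing much harder. Czumaj et al. [2016] recover two-sided neighborhood statistics of bounded-degree digraphs from collisions, using sublinearly many queries. Theorem 6.1 allows every $J=o(n)$, so collisions do not improve its constant. Thorup and Wang [2025] study instance optimality for PageRank estimation, up to logarithmic factors.

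**Local limits.** Van der Hofstad and Pandey [2024] explain how the strong components of a digraph can differ from those of its local limit. Lemma 6.2 is a one-sided relative of the decomposition of bounded-degree graphs into homogeneous parts [Elek and Lippner 2008]. Its copying operation is a graph fibration, with edges reversed, in the sense of [Boldi and Vigna 2002].

## 9. Conclusion

In this paper we determined how much a sublinear crawl can gain from links when in-edges are invisible. It can remove the variation of a label within the strong components of the local limit, but not the variation between them. RTS achieves this with an estimator that is unbiased at every budget. DUFS also walks backwards along edges that lie on no short cycle, and in this regime it can converge to the wrong value.

## Appendix A. Proof of Theorem 5.1

Let $\Delta$ bound the sum of in- and out-degree. For a solitary excursion, define

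$$
F=\sum_v\frac{w f(v)}{w+\deg v},\qquad W=\sum_v\frac{w}{w+\deg v},
$$

where the sums run over its successive positions. The term $w/(w+\deg v)$ is the conditional probability that the current position is the last. Hence $EF=\theta_w$ and $EW=1$.

Number the excursions of DUFS in the order in which they start, and let $S$ be the number started by step $t$. For large $n$, $S\le N+t\le2t$. Give excursion $j$ an independent uniform start $U_j$ and its own random numbers. At each position, it jumps if its next uniform number is at most $w/(w+\deg)$.

Let $T_j$ be the index of the first such number that is at most $w/(w+\Delta)$. The $T_j$ are i.i.d. geometric, and excursion $j$ has at most $T_j$ positions whatever the other excursions do. Let $(F_j,W_j)$ be the values it would produce as a solitary excursion with the same random numbers. These pairs are i.i.d., and $0\le F_j\le W_j\le T_j$.

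Fix an integer $R$. Call $j\le S$ *spoiled* if $T_j>R$, or it is unfinished at step $t$, or another excursion has occupied a node of $B_R(U_j)$. An unspoiled excursion coincides with its solitary version.

Put $R'=R+R^2$. The expected number of $j\le2t$ for which another $U_i$, $i\le 2t$, lies within distance $2R'$ of $U_j$ is $O(t^2/n)=o(t)$. For the remaining $j$, the balls $B_{R'}(U_j)$ are disjoint and contain no other start. Another excursion must take at least $R^2$ steps inside such a ball to reach $B_R(U_j)$, so this happens for at most $t/R^2$ of them. At most $N$ excursions are unfinished. Therefore

$$
\sum_{j\text{ spoiled}}T_j\le\sum_{j\le2t}T_j\mathbf 1\{T_j>R\}+R\Big(\frac t{R^2}+N+o_P(t)\Big).
$$

After division by $t$, the right side tends in probability to $2E[T_1;T_1>R]+1/R$, which is arbitrarily small for large $R$. The initial locations contribute at most $N=o(t)$ further terms. Thus

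$$
\sum_{i\le t}\frac{wf(v_i)}{w+\deg v_i}=\sum_{j\le S}F_j+o_P(t)=S\,\theta_w+o_P(t),
$$

where the last step uses Kolmogorov's maximal inequality. In the same way, $\sum_{i\le t}w/(w+\deg v_i)=S+o_P(t)$. This last sum is at least $wt/(w+\Delta)$, so $\hat\theta_{\rm E}-\theta_w\to0$ in probability.

If $m_1>0$, then $\hat\theta_{\rm H}$ is a weighted average of $n_1/N$ and $\hat\theta_{\rm E}$, with weights $N$ and $m_1/\hat\theta_{\rm E}\ge wt/(w+\Delta)$. If $m_1=0$, both estimators vanish. Hence $|\hat\theta_{\rm H}-\hat\theta_{\rm E}|=O(N/t)$. ∎

## Appendix B. The lower bound

### B.1 Proof of Lemma 6.2

Call a function of a rooted graph *local* if it depends only on a ball of some fixed radius.

**Step 1: classes.** Partition $[0,1]$ into finitely many intervals of length at most $\sqrt\eta/2$. Let $\kappa$ be the index of the interval containing $\bar f$. Almost surely, $\kappa$ is constant on $C(o)$. Functions of $\kappa$ belong to $\mathcal H$, so $E[f\mid\kappa]=E[\bar f\mid\kappa]$, which is within $\sqrt\eta/2$ of $\bar f$. Hence

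$$
\operatorname{Var}E[f\mid\kappa]\ge\sigma^2-\eta/4 .
$$

Balls generate the $\sigma$-field of rooted graphs. So there are local functions $\kappa_j$, with values in the same finite set, such that $P(\kappa_j\ne\kappa)\to0$. For any $\Lambda$, mass transport gives

$$
P\big(\kappa_j\ne\kappa\text{ somewhere in }B_r(o)\big)\le\Lambda\,P(\kappa_j\ne\kappa)+P\big(|B_{2r}(o)|>\Lambda\big).
$$

Indeed, let each node send unit mass to every $v$ within distance $r$ that has $\kappa_j(v)\ne\kappa(v)$ and $|B_r(v)|\le\Lambda$. The left side therefore tends to zero as $j\to\infty$. Also $\operatorname{Var}E[f\mid\kappa_j]\to\operatorname{Var}E[f\mid\kappa]$, since this variance is continuous in the joint law of the label and the class.

**Step 2: pure paths.** Call an edge *short* if it lies on a directed cycle of length at most $j$. A directed path, possibly with repeated nodes, is *pure* if its edges are short and $\kappa_j$ is constant along it. A node $u$ is *good* if no node is the endpoint of both a pure and an impure path of length at most $r$ from $u$.

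With probability tending to one as $j\to\infty$, we have $\kappa_j=\kappa$ throughout $B_r(o)$, and every edge of $B_r(o)$ that lies on a directed cycle is short. On this event, a path of length at most $r$ from $o$ is pure if and only if it ends in $C(o)$. A pure path cannot leave $C(o)$, because its edges lie on cycles. Conversely, a path that ends in $C(o)$ lies entirely in $C(o)$, so its edges lie on cycles and $\kappa$ is constant along it. Thus $o$ is good on this event.

Fix $j$ so large that

$$
P(o\text{ is good})>1-\eta/4,\qquad \operatorname{Var}E[f\mid\kappa_j]>\sigma^2-\eta/2 .
$$

Goodness and $\kappa_j$ are local. We can therefore choose a member $H$ of the sequence $(G_n)$ in which a uniform node satisfies both inequalities, and for which $\|\mu_r(H)-\mu_r(\mathbf G)\|\le\eta/4$.

**Step 3: copying.** Let $A_1,\ldots,A_q$ be the nonempty level sets of $\kappa_j$ in $H$. Put $p_k=|A_k|/|H|$, and let $L$ be a common multiple of the $|A_k|$.

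The network $H_k$ consists of one *base* copy of $H$ and $L/|A_k|$ further copies of the node set $A_k$, with their labels. Let $u'$ be a node in one of these further copies, corresponding to $u\in A_k$. For each edge $(u,v)$ of $H$, give $u'$ one out-edge:

- to $v'$ in the same copy, if $(u,v)$ is short and $v\in A_k$;
- to $v$ in the base, otherwise.

Each $H_k$ has $L+|H|$ nodes.

The projection $H_k\to H$ preserves labels and maps the out-edges of each node bijectively onto those of its image. So paths from $u'$ correspond bijectively to paths from $u$. A path ends in the copy containing $u'$ if its projection is pure, and in the base otherwise. If $u$ is good, the projection is therefore injective on the $r$-view of $u'$, and is an isomorphism onto the $r$-view of $u$.

If $k\sim p$, a uniform non-base node of $H_k$ projects to a uniform node of $H$. The total variation distance in the lemma is thus at most $\eta/2+|H|/(L+|H|)$. As $L\to\infty$, $\theta(H_k)$ tends to the mean label on $A_k$. Both claims hold for large $L$. ∎

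### B.2 Proof of (2)

We use the van Trees inequality in the following form [Gill and Levit 1995]. Suppose a smooth family of laws, indexed by $\lambda\in[-\rho,\rho]$ and with common finite support, has Fisher information at most $I$. Then for every affine function $\psi$ and every estimator $T$,

$$
\sup_\lambda E_\lambda\big(T-\psi(\lambda)\big)^2\ge\frac{(\psi')^2}{I+\pi^2/\rho^2}. \tag{4}
$$

The data may also include random coins whose law does not depend on $\lambda$.

Assume $\sigma^2>0$. Fix $r\ge1$, $0<\eta<\sigma^2$ and $0<\rho\le1/2$. Take $H_k$ and $p$ from Lemma 6.2, and let $s$ be the common size of the $H_k$. Put

$$
h_k=\theta(H_k)-\sum_lp_l\,\theta(H_l),\qquad \beta=\sum_kp_kh_k^2\ge\sigma^2-\eta .
$$

Note that $|h_k|\le1$.

**Step 1: a family of networks.** For $|\lambda|\le\rho$, form $G^\lambda$ by adding $M=\lfloor\varepsilon n/s\rfloor$ disjoint *blocks* to $G_n$. Independently, each block is a copy of $H_k$ with probability $p_k(1+\lambda h_k)$; we call $k$ its *type*. Then $G^\lambda\in\mathcal N_\varepsilon(G_n)$. The blocks hold a fraction

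$$
a=\frac{Ms}{n+Ms}\to\frac{\varepsilon}{1+\varepsilon}
$$

of the nodes. The function $\psi(\lambda)=E\theta(G^\lambda)$ is affine with slope $a\beta$, and $\operatorname{Var}\theta(G^\lambda)\le1/M=o(1/J)$.

**Step 2: two candidate positions for each seed.** For large $n$, Lemma 6.2 and local convergence give a law $\nu$ on triples $(k,x,y)$ with these properties:

- $x$ is uniform in $G_n$;
- $k\sim p$, and $y$ is uniform in $H_k$ given $k$;
- the $r$-views of $x$ and $y$ are isomorphic with probability at least $1-2\eta$.

We may assume that the crawler makes all $J$ jumps first. Generate each seed $i$ independently given $G^\lambda$, as follows. Draw a uniform block index $m_i$ and an independent bit $\xi_i\sim\text{Bernoulli}(a)$. If $\xi_i=1$, let $k_i$ be the type of block $m_i$. Otherwise draw $k_i\sim p$ afresh. Then draw $(x_i,y_i)\sim\nu(\cdot\mid k_i)$.

The seed is $x_i$ if $\xi_i=0$, and is node $y_i$ of block $m_i$ if $\xi_i=1$. Given $G^\lambda$, these seeds are independent and uniform.

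The *zone* $Z_i$ is the union of block $m_i$ and the ball $B_{2r}(x_i)$. Call seed $i$ *regular* if the two $r$-views are isomorphic and $Z_i$ is disjoint from every other zone. We bound the probability that this fails.

- Another seed has the same block index with probability at most $J/M=o(1)$.
- The triple $(k_i,x_i,y_i)$ has density $1+a\lambda h_k\le2$ with respect to $\nu$. So the views differ with probability at most $4\eta$.
- Given $m_j\ne m_i$, the nodes $x_i$ and $x_j$ are independent, each with density at most 2 with respect to the uniform law. So some such $x_j$ lies within distance $4r$ of $x_i$ with probability at most $2E\min\{1,2J|B_{4r}(x)|/n\}$, where $x$ is uniform. This is $o(1)$, because ball sizes are tight and $J=o(n)$.

The expected number of irregular seeds is thus at most $(4\eta+o(1))J$, uniformly in $\lambda$.

**Step 3: simulating the crawler.** Consider an observer who knows $G_n$, the $H_k$, and all $(m_i,k_i,x_i,y_i)$. It may *open* seed $i$, that is, read $\xi_i$. We show that it can simulate the crawler while opening few seeds.

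The observer first opens all irregular seeds. It places opened seeds at their true positions and each unopened seed $i$ at $x_i$. It gives nodes uniformly random unused names as they appear. It opens a regular seed $i$ just before answering the $r$-th query in $Z_i$. If then $\xi_i=1$, it moves the nodes reached from seed $i$, with their names, to block $m_i$, using a fixed isomorphism between the two views.

Here a node is *reached from* a seed if it ends a directed path from that seed whose earlier nodes have all been queried. While a regular seed $i$ is unopened, fewer than $r$ queries have been answered in $Z_i$. Two facts follow, for either value of $\xi_i$.

1. Every node reached from seed $i$ is at directed distance less than $r$ from it. Otherwise the first $r$ nodes of a simple path to it would be queried nodes of $Z_i$. The answers about these nodes are therefore determined by the common $r$-view.

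2. No node of block $m_i$ or of $B_r(x_i)$ is reached from another seed. Other seeds lie outside $Z_i$, and no edge enters a block. A path from outside $Z_i$ to $B_r(x_i)$ would contain queried nodes at each of the distances $2r,\ldots,r+1$ from $x_i$.

Thus the names obtained from an unopened seed never coincide with names obtained from another seed. A query to one of them falls in $Z_i$ for both values of $\xi_i$. By induction on the queries, the simulation has the same answers as the true run.

The zones of regular seeds are disjoint, and each opened regular seed accounts for $r$ queries in its zone. The total number $O$ of opened seeds therefore satisfies

$$
E_\lambda O\le\big(4\eta+b/r+o(1)\big)J. \tag{5}
$$

**Step 4: the observer's information.** Call seed $i$ *lone* if no other seed has block index $m_i$. Seeds that are not lone are irregular, and hence opened. We reveal the observer's data in order and apply the chain rule for Fisher information.

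The indices $m_i$, the bits of non-lone seeds, and the coins carry no information about $\lambda$. Among the $k_i$ of non-lone seeds, only the block types depend on $\lambda$. Each distinct block contributes

$$
\sum_k\frac{p_kh_k^2}{1+\lambda h_k}\le2 .
$$

For lone seeds, the $k_i$ are independent of each other and of the preceding data, with law $p_k(1+a\lambda h_k)$. Each contributes at most $a^2\beta/(1-\rho)$. Given the $k_i$, the pairs $(x_i,y_i)$ contribute nothing.

Given all these data, the bits of lone seeds are independent. Writing $h=h_{k_i}$, we have

$$
P_\lambda(\xi_i=1\mid k_i)=\frac{a(1+\lambda h)}{1+a\lambda h}.
$$

The Fisher information of this bit is

$$
\frac{a(1-a)h^2}{(1+\lambda h)(1+a\lambda h)^2}\le2 .
$$

The choice of which bit to read depends only on earlier data. The total information is therefore at most

$$
\frac{Ja^2\beta}{1-\rho}+2E_\lambda O. \tag{6}
$$

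**Step 5: conclusion.** By Step 3, the crawler's output is an estimator based on the observer's data. Apply (4), using (5) and (6). By the triangle inequality in $L^2$, replacing $\psi(\lambda)$ by $\theta(G^\lambda)$ changes the root mean squared error by at most $M^{-1/2}=o(J^{-1/2})$. With $a=\varepsilon/(1+\varepsilon)$, we obtain

$$
\liminf_nJ\,R_n(J,b,\varepsilon)\ge\frac{a^2\beta^2}{a^2\beta/(1-\rho)+8\eta+2b/r}.
$$

The right side increases with $\beta$, and $\beta\ge\sigma^2-\eta$. Letting $\eta\to0$, $\rho\to0$ and $r\to\infty$ proves (2). ∎

### B.3 Proof of Proposition 7.1

Use the blocks of B.2 with $\eta,\rho<\delta/4$, but let $G^\lambda$ consist of $M=\lfloor n/s\rfloor$ blocks only. By Hoeffding's inequality, $G^\lambda$ satisfies the constraint on views except with probability exponentially small in $M$. We may restrict estimates to $[0,1]$, so this exception changes the error by $o(1/J)$.

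Reveal the position of every seed and the type of its block. This determines the answers to all possible queries. At most $J$ block types are revealed, so the Fisher information is at most $J\beta/(1-\rho)$, while $\psi'=\beta$. As before, (4) gives $\liminf JR_n\ge(1-\rho)\beta$. Let $\eta,\rho\to0$. ∎
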